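\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DS}{\mathcal{D}^S}
\newcommand{\DE}{\mathcal{D}^E}

\title{Multinomial Random Forest: Consistency by Counting and Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multinomial random forest (MRF) of Li et al.\ draws its splits from softmax distributions of the impurity decrease. Their main theorem says that it is consistent when the minimum leaf size $k$ satisfies $k\to\infty$ and $k/n\to0$. We give a short, self-contained proof from two observations: only $e^{o(n)}$ trees can be grown from a given structure sample, and a random split contracts the total of \emph{mass times side length}. No consistency theorem for partitioning or voting rules is invoked. The proof also removes two hypotheses, namely the positive density of the features and the continuity condition on the distribution of the split points.
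\end{abstract}

\section{Introduction}

A random forest (RF) \cite{breiman} classifies by a vote among randomized decision trees. Its cells depend on the data in a complicated way, which makes it hard to decide whether it is \emph{consistent}, that is, whether its error tends to the Bayes risk. Li et al.\ \cite{li} replaced the greedy split by a random one that favors large impurity decreases. The resulting multinomial random forest (MRF) matches the standard RF in their experiments, and its consistency is their main theorem \cite[Theorem 1]{li}.

Their proof follows the cell of a test point and controls its size from both sides. To make the cell small, it argues that a cut often falls near the geometric middle of a side. To keep the cell from becoming small too early, it uses a hypothesis on the law of the cuts, the positivity of the density, and Chebyshev's inequality. Two imported theorems, on partitioning rules and on voting, then give consistency.

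How much of this is needed? We show that the geometric position of a cut never matters. A cut that divides the \emph{sample points} fairly evenly shortens the cell of a typical point, wherever it falls. Moreover, the same point counts describe the tree so economically that one union bound controls the estimation error.

This paper contributes: {\bf 1)} a proof of the consistency of the MRF from two short lemmas, whose only probabilistic inputs are Hoeffding's inequality and the Glivenko--Cantelli theorem; {\bf 2)} weaker hypotheses, since the features need only have atomless marginals and nothing is assumed about the law of the split points. The separate privacy theorem of \cite{li} is not considered here.

\section{Related Work}

\subsection{Consistent Random Forests}
Biau, Devroye and Lugosi \cite{bdl} showed that voting preserves consistency. They also analyzed a scale-invariant forest that cuts at a uniformly random rank, which is a close ancestor of the MRF. Denil et al.\ \cite{denil} and Wang et al.\ \cite{wang} studied forests with separate structure and estimation samples. The proof in \cite{li} belongs to this line and rests on the partitioning theorem \cite[Theorem 6.1]{dgl}. Later, Chen et al.\ \cite{chen} gave a strong consistency theorem for a modified MRF; it retains the hypotheses of \cite{li} and requires $k/\log n\to\infty$. Recently, Bladt and Lemvig \cite{bladt} gave elementary proofs for honest regression trees. They assume a continuous density bounded away from zero and a partition independent of the estimation sample, and neither is available here.

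\subsection{Data-Dependent Partitions}
Our plan, which combines shrinking cells with a subexponential count, is that of Lugosi and Nobel \cite{ln}, although we use none of their theorems. The customary bound $(Dn)^\ell$ on the number of trees with $\ell$ leaves and $D$ features \cite{sbv,xu} would require $k/\log n\to\infty$. We avoid this loss by recording leaf occupancies, a device familiar from interval partitions and statistically equivalent blocks \cite{ln}. The total of mass times side length comes from the analysis of median trees in \cite[Chapter 20]{dgl}; we apply it to empirical mass and random ranks. Truncation at a fixed depth is also standard \cite{denil,sbv,li}.

\section{Multinomial Random Forests}\label{sec:mrf}

We recall the algorithm of \cite{li}. The training set consists of $n$ independent copies of $(\bm X,Y)\in[0,1]^D\times\{1,\dots,K\}$. Throughout, each coordinate of $\bm X$ has an atomless law, so almost surely no two observations share a value of any feature.

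\subsection{Training Set Partition}
For each tree, the training set is divided at random into $n_S$ \textbf{structure points} $\DS$ and $n_E$ \textbf{estimation points} $\DE$. The partition rate $n_S/n_E$ is a fixed positive number, up to rounding. Thus $\DS$ and $\DE$ are independent i.i.d.\ samples.

\subsection{Tree Construction}\label{sec:tree}
Nodes are axis-parallel boxes, and the root is $[0,1]^D$. A node with a single structure point is a leaf. A node with $N\ge2$ structure points has $M=D(N-1)$ \textbf{candidates} $v_{ij}$, where $1\le i<N$ and $1\le j\le D$. The candidate $v_{ij}$ cuts feature $j$ so that the $i$ structure points with the smallest values go left. Its threshold follows a fixed convention, such as the $i$-th value itself or the midpoint of the gap after it.

The feature $j$ is drawn with probability proportional to $e^{B_1\hat I_j/2}$, and then the index $i$ with probability proportional to $e^{B_2\hat I_{ij}/2}$. Here $B_1,B_2\ge0$ are constants, and $\hat I_j,\hat I_{ij}$ are impurity decreases normalized to $[0,1]$ (read $0/0$ as $0$). We use only this range. With $\lambda=e^{(B_1+B_2)/2}$, it gives
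\begin{equation}\label{eq:flat}
\frac1{\lambda M}\le\Pr(v_{ij}\text{ is drawn})\le\frac{\lambda}{M}.
\end{equation}

Every leaf must keep at least $k$ estimation points. Call a candidate \textbf{admissible} if both of its children do. After an inadmissible draw one may declare the node a leaf. Alternatively, one may redraw, or restrict the draws to admissible candidates, and stop when there are none. In each case, given the data and the draws at earlier nodes,
\begin{itemize}
\item[(a)] each admissible candidate is used with probability at least $1/(\lambda M)$;
\item[(b)] the node becomes a leaf with probability at most $\lambda$ times the fraction of its candidates that are inadmissible.
\end{itemize}
The proof therefore covers all of these conventions. The pseudocode of \cite{li}, unlike its text and its proof, tests the size of the parent instead of the children. Appendix \ref{app:parent} covers that version too.

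\subsection{Prediction}
A tree $h$ gives a leaf the label $c$ with probability proportional to $e^{B_3\eta^{(c)}/2}$, where $\eta^{(c)}$ is the frequency of class $c$ among the estimation points of the leaf. The value $B_3=\infty$ means majority vote. We draw the label once per leaf; drawing it at each query gives the same error probability. The forest $\bar h$ returns a most frequent prediction among $t$ identically distributed trees $h^{(1)},\dots,h^{(t)}$.

\section{Consistency Theorem}

This section states the results. Complete proofs are in Appendix \ref{app:proofs}.

\subsection{Preliminaries}
For a fixed classifier $g$, let $L(g)=\Pr(g(\bm X)\ne Y)$, and let $L_E(g)$ be its error rate on $\DE$. Let $\mu$ be the law of $\bm X$, and let $\mu_S,\mu_E$ be its empirical versions on $\DS,\DE$.

\begin{definition}
The forest is consistent if $\E L(\bar h)\to L^*$ as $n\to\infty$, where $L^*=\inf_gL(g)$ is the Bayes risk and the expectation is over the data and all random draws.
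\end{definition}

We use two textbook facts; see \cite[Chapters 8, 12 and 13]{dgl}.

\begin{property}[Hoeffding]\label{p:hoeffding}
The average of $n$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.
\end{property}

\begin{property}[Glivenko--Cantelli]\label{p:gc}
If $\mu_n$ is the empirical measure of $n$ independent points with law $\mu$, then $\E\sup_C|\mu_n(C)-\mu(C)|\to0$, where $C$ ranges over all axis-parallel boxes.
\end{property}

\subsection{Outline of the Proof of the Consistency}
The proof has two steps: \textbf{(1)} there are few possible trees, and \textbf{(2)} a typical leaf is small.

Let $\mathcal G$ be the set of classifiers obtained by splitting recursively at candidates, admissible or not, into at most $n/k$ leaves, and labeling the leaves arbitrarily. This set depends only on $\DS$. It contains every labeling of the MRF tree, because each leaf of that tree holds at least $k$ estimation points.

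\begin{lemma}\label{l:count}
We have $|\mathcal G|\le(4eDKk)^{n/k}$. If $k\to\infty$, then $\Delta=\max_{g\in\mathcal G}|L_E(g)-L(g)|$ satisfies $\E\Delta\to0$.
\end{lemma}

For a box $C$, let $w_j(C)$ be its $j$-th side length, and put $w(C)=\sum_jw_j(C)\le D$.

\begin{lemma}\label{l:small}
If $k/n\to0$, then the sum $W=\sum_C\mu(C)w(C)$ over the leaves of an MRF tree satisfies $\E W\to0$.
\end{lemma}

By Lemma \ref{l:small}, some labeling of the leaves is nearly optimal. By Lemma \ref{l:count}, the labeling chosen from the estimation points is nearly as good. This yields the theorem.

\begin{theorem}\label{thm}
Let $\bm X$ take values in $[0,1]^D$ and have atomless marginals. If $B_3\to\infty$, $k\to\infty$ and $k/n\to0$ as $n\to\infty$, then the MRF is consistent. The number of trees may depend on $n$ arbitrarily.
\end{theorem}

A law with a density has atomless marginals, so Theorem \ref{thm} contains \cite[Theorem 1]{li}.

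\section{Conclusion}
The consistency of the MRF comes from one property of its splits: their ranks are uniform up to a constant factor. Together with $k/n\to0$, this makes the leaves small, while $k\to\infty$ makes the possible trees few. The impurity criterion and the geometric positions of the cuts play no role.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Omitted Proofs}\label{app:proofs}

\subsection{The Proof of Lemma \ref{l:count}}
\begin{proof}
For a tree with $\ell$ leaves, record its shape, its split features, its leaf labels, and the number of structure points in each leaf from left to right. This record determines the tree from the root down, because the index $i$ of the candidate used at a node is the total count of the leaves in its left subtree.

There are at most $4^\ell$ shapes, $D^\ell$ choices of features, and $K^\ell$ labelings. The counts are positive, so their partial sums form an $\ell$-element subset of $\{1,\dots,n\}$. Hence
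\[
|\mathcal G|\le\sum_{\ell\le n/k}(4DK)^\ell\binom n\ell
\le(4DKk)^{n/k}\sum_{\ell=0}^n\binom n\ell k^{-\ell}\le(4eDKk)^{n/k}.
\]
This is $e^{o(n)}$ when $k\to\infty$. Since $\DE$ is independent of $\mathcal G$, Property \ref{p:hoeffding} and a union bound give $\Pr(\Delta>\varepsilon)\le2e^{o(n)-2n_E\varepsilon^2}\to0$ for every $\varepsilon>0$. As $\Delta\le1$, we get $\E\Delta\to0$.
\end{proof}

\subsection{The Proof of Lemma \ref{l:small}}
\begin{proof}
Put $\Phi(C)=\mu_S(C)w(C)$, $\rho=1-1/(4\lambda D)$, and
\[
\gamma=\frac k{n_E}+\frac1{n_S}+\sup_{\text{boxes }C}\big(|\mu_S(C)-\mu(C)|+|\mu_E(C)-\mu(C)|\big).
\]
Then $\E\gamma\to0$ by Property \ref{p:gc}, and every box with $\mu_S(C)\ge\gamma$ holds at least $k$ estimation points.

Condition on $\DS$ and $\DE$, and suppose that a node $C$ with $N\ge2$ structure points has been reached. The lighter child of $v_{ij}$ has $\mu_S$-mass $b_i=\min(i,N-i)/n_S$. So $v_{ij}$ is admissible whenever $b_i\ge\gamma$.

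\emph{Splitting contracts $\Phi$.} If $v_{ij}$ produces children $C_0,C_1$, then
\begin{equation}\label{eq:key}
\Phi(C)-\Phi(C_0)-\Phi(C_1)=\mu_S(C_0)w_j(C_1)+\mu_S(C_1)w_j(C_0)\ge b_i\,w_j(C).
\end{equation}
Since $\sum_i\min(i,N-i)=\lfloor N^2/4\rfloor\ge N(N-1)/4$, the average of the $b_i$ is at least $\mu_S(C)/4$. By (a), and because $b_i-\gamma<0$ for inadmissible candidates, the expected decrease is at least
\[
\frac1{\lambda M}\sum_{i,j}(b_i-\gamma)w_j(C)\ge\Big(\frac{\mu_S(C)}4-\gamma\Big)\frac{w(C)}{\lambda D}\ge(1-\rho)\Phi(C)-\gamma.
\]
Thus, with an empty sum when $C$ becomes a leaf,
\begin{equation}\label{eq:split}
\E\sum_{C'\text{ child of }C}\Phi(C')\le\rho\,\Phi(C)+\gamma.
\end{equation}

\emph{Stopping costs little.} At most $2n_S\gamma$ indices have $b_i<\gamma$. By (b), $C$ becomes a leaf with probability at most $2\lambda n_S\gamma/(N-1)\le4\lambda\gamma/\mu_S(C)$. Hence
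\begin{equation}\label{eq:stop}
\Phi(C)\Pr(C\text{ becomes a leaf})\le4\lambda D\gamma.
\end{equation}
Both \eqref{eq:split} and \eqref{eq:stop} also hold for $N=1$, since then $C$ is a leaf and $\mu_S(C)\le\gamma$.

Now cut the tree at a fixed depth $m$, and apply these bounds to the fewer than $2^m$ nodes of smaller depth. By \eqref{eq:split}, the expected total of $\Phi$ at depth $m$ is at most $D\rho^m+2^m\gamma$. By \eqref{eq:stop}, its expected total over leaves of smaller depth is at most $4\lambda D2^m\gamma$. These two families form a partition into at most $2^m$ boxes, and replacing $\mu_S$ by $\mu$ adds at most $D\gamma$ per box. The final leaves refine this partition, and refinement cannot increase $\sum\mu(C)w(C)$. Averaging over the data gives
\[
\E W\le D\rho^m+6\lambda D\,2^m\,\E\gamma.
\]
Let $n\to\infty$, and then $m\to\infty$.
\end{proof}

\subsection{The Proof of Theorem \ref{thm}}
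\begin{proof}
Let $p_c(\bm x)=\Pr(Y=c\mid\bm X=\bm x)$ and $r(\bm x,c)=\max_{c'}p_{c'}(\bm x)-p_c(\bm x)\ge0$. Every classifier $g$ satisfies $L(g)-L^*=\int r(\bm x,g(\bm x))\,d\mu$.

Fix $\varepsilon>0$. Lipschitz functions are dense in $L^1(\mu)$, so there are $f:[0,1]^D\to\mathbb R^K$ and $\Lambda<\infty$ with $\int\|p-f\|_\infty\,d\mu\le\varepsilon$ and $\|f(\bm x)-f(\bm x')\|_\infty\le\Lambda\|\bm x-\bm x'\|_1$. Let $g$ label each leaf $C$ of the tree $h$ by a class that maximizes $f$ at the center of $C$. For $\bm x\in C$ we have $r(\bm x,g(\bm x))\le2\|p(\bm x)-f(\bm x)\|_\infty+2\Lambda w(C)$. Therefore
\[
L(g)-L^*\le2\varepsilon+2\Lambda W.
\]

In any leaf, a class whose frequency is $u$ below the largest is drawn with probability at most $e^{-B_3u/2}$, and $ue^{-B_3u/2}\le1/B_3$. So, on average over the label draws, $L_E(h)$ is within $K/B_3$ of the empirical error of the majority labeling. That labeling minimizes $L_E$ among all labelings of the leaves, so $\E L_E(h)\le\E L_E(g)+K/B_3$. Since $g,h\in\mathcal G$,
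\begin{equation}\label{eq:final}
\E L(h)-L^*\le2\varepsilon+2\Lambda\,\E W+2\,\E\Delta+K/B_3.
\end{equation}
By the two lemmas, the right side tends to $2\varepsilon$. As $\varepsilon$ is arbitrary, $\E L(h)\to L^*$.

Finally, at least $t/K$ trees vote for $\bar h(\bm x)$, so $r(\bm x,\bar h(\bm x))\le\frac Kt\sum_{i=1}^tr(\bm x,h^{(i)}(\bm x))$. Integrating gives $\E L(\bar h)-L^*\le K\big(\E L(h)-L^*\big)\to0$.
\end{proof}

\section{More Details about the Stopping Rule}\label{app:parent}

The proof above is complete for the MRF with minimum leaf size $k$. Algorithm 1 of \cite{li}, read literally, instead splits a node with $N\ge2$ exactly when it holds more than $k$ estimation points, without checking the children. We show that Theorem \ref{thm} holds for this version as well, with arbitrary labels on leaves that have no estimation points.

A node with an admissible candidate holds at least $2k$ estimation points, so it is split according to \eqref{eq:flat}. Hence (a), (b) and Lemma \ref{l:small} remain valid. Only the bound on the number $\ell$ of leaves must be replaced. Put $s=\sqrt k$. Call an internal node \emph{large} if it has $N\ge s$ structure points, and \emph{small} otherwise.

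The maximal small nodes are disjoint, and each holds more than $k$ estimation points. The subtree of each has fewer than $s$ internal nodes. So there are at most $sn/k=n/s$ small nodes.

At a large node, at least half of the candidates leave at least $N/4\ge s/4$ structure points on each side. By \eqref{eq:flat}, one of them is used with conditional probability at least $1/(2\lambda)$. Each such split is a branching of the subtree formed by all nodes with at least $s/4$ structure points. That subtree has at most $4n/s$ terminal nodes, and hence at most $4n/s$ branchings. So the expected number of large nodes is at most $8\lambda n/s$.

It follows that $\E\ell\le1+(8\lambda+1)n/\sqrt k$, and Markov's inequality gives $q=\Pr(\ell>n/k^{1/4})\to0$. Define $\mathcal G$ with $k^{1/4}$ in place of $k$. Lemma \ref{l:count} still applies, since its proof does not need $k$ to be an integer. Now $g,h\in\mathcal G$ outside an event of probability $q$. Thus \eqref{eq:final} holds with an added term $2q$, and the proof ends as before.

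\section{Comparison with the Original Proof}

The argument of \cite{li} consists of two imported theorems (its Lemmas 1 and 2), two lemmas on split probabilities (its Lemmas 3 and 4), and a proof that the tree keeps growing. The imported theorems are replaced here by one union bound and the direct estimates in the proof of Theorem \ref{thm}. Because that bound is uniform over $\mathcal G$, it does not matter that the stopping rule looks at the estimation points. The growth argument, which is where the two extra hypotheses are used, is replaced by \eqref{eq:stop}.

The lemmas on split probabilities are replaced by \eqref{eq:flat} and \eqref{eq:key}. This also avoids a difficulty in \cite[Lemma 4]{li}, whose distribution-free constant is computed as if the candidates were evenly spaced along a side. They actually follow the data. For $B_2=0$, the probability that a root cut on a given feature is drawn in a central interval tends to the marginal mass of that interval, which can be arbitrarily small even for a positive density. Inequality \eqref{eq:key} holds however the candidates are spaced.

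\end{document}
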